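# Sharp High-Dimensional Approximation Rates of Multiplicative Neural Networks for Sobolev-Type Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Shaul, Galanti and Dekel showed that multiplicative networks with $\mathcal O(d\epsilon^{-2-1/r})$ neurons approximate the Sobolev-type ball $\mathcal B_{2r,2}$ to error $\epsilon$ in $L_2([0,1]^d)$. We determine how far this can be improved as $d$ grows, measuring cost by the number of parameters times the depth. The ball has radius $\kappa^d$ up to polynomial factors, for a constant $0.89<\kappa<0.94$, so the zero network suffices when $\epsilon\ge\kappa^d$. When $\epsilon\le(2/3)^d$, the optimal cost is $\epsilon^{-2}$ up to logarithms. For every $\gamma<\kappa$, the optimal cost at $\epsilon=\gamma^d$ is $e^{(\Psi(\gamma)+o(1))d}$, where $\Psi$ is given by a one-dimensional variational problem. Relative to the radius, no polynomial bound holds: relative error $e^{-t}$ takes $\exp\Theta(t\log(2+d/t))$ neurons once $t$ exceeds a multiple of $\log d$. The same results hold for ReLU networks. The main tool is a refinement of the Hausdorff–Young inequality, which yields optimal approximation by sums of products of univariate functions.

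## 1 Introduction

Products of intermediate neurons appear in many successful architectures, including attention layers and hypernetworks. One way to understand their role is to fix a class of target functions and ask how large a network must be to approximate all of them. Since inputs are typically high-dimensional, the dependence on the dimension $d$ matters as much as the dependence on the error $\epsilon$.

Many dimension-free bounds start from an integrability condition on the Fourier transform. Following Barron (1993), one writes the target as an average of plane waves and samples $\epsilon^{-2}$ of them by Maurey's lemma (Pisier, 1981). Depth makes high frequencies cheap, which allows weaker conditions (Bresler & Nagaraj, 2020; Song et al., 2026). Sharper rates and lower bounds for Barron-type classes are known in fixed dimension (Siegel & Xu, 2021; Ma & Yang, 2026; Mao & Xu, 2026).

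Ben-Shaul et al. (2023) applied this method to networks whose only nonlinearity is multiplication. They introduced the Sobolev-type ball $\mathcal B_{2r,2}$, which combines a Sobolev constraint with an $L_1$ constraint on the Fourier transform. They approximated it with $\mathcal O(d\epsilon^{-2-1/r})$ multiplicative neurons or $\mathcal O(d^2\epsilon^{-2-2/r})$ ReLU neurons, and gave no lower bounds.

The joint dependence on $d$ and $\epsilon$ is well understood for tensor products of Hilbert space problems. There the class may shrink exponentially with $d$ (Novak & Woźniakowski, 2008), and relative error leads to quasi-polynomial complexity (Gnewuch & Woźniakowski, 2011). These results count products of singular values. They do not apply to $\mathcal B_{2r,2}$, which is not an ellipsoid.

In this paper, we find the exact exponential order of the cost of approximating $\mathcal B_{2r,2}$ to error $\gamma^d$, for every $\gamma\in(0,1)$. Our networks multiply each plane wave by a product of $d$ univariate envelopes. Near the radius of the ball, this improves the bound $\epsilon^{-2}$ by a factor exponential in $d$. The matching lower bounds allow arbitrary real weights and an architecture that depends on the target. Table 1 compares the results with the earlier bounds.

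| Error | Model | Bound | Reference |
|---|---|---|---|
| any $\epsilon$ | ReLU | $\mathcal O(d^2\epsilon^{-2-2/r})$ neurons, depth $\mathcal O(d^2\epsilon^{-2/r})$ | Ben-Shaul et al. (2023) |
| any $\epsilon$ | Multiplicative | $\mathcal O(d\epsilon^{-2-1/r})$ neurons, depth $\mathcal O(d\epsilon^{-1/r})$ | Ben-Shaul et al. (2023) |
| $\epsilon\ge\kappa^d$ | Both | cost $0$ | Theorem 3 |
| $\epsilon=e^{-t}R_d$, $t\ge A\log d$ | Both | $\exp\Theta(t\log(2+d/t))$ neurons | Theorem 4 |
| $\epsilon\le(2/3)^d$ | Both | cost $\widetilde\Theta(\epsilon^{-2})$ | Theorem 5 |
| $\epsilon=\gamma^d$, $\gamma<\kappa$ | Both | cost $e^{(\Psi(\gamma)+o(1))d}$ | Theorem 6 |

*Table 1: Approximation of $\mathcal B_{2r,2}$ for fixed $r$ and large $d$. Here $R_d$ is the radius of the ball, $A$ is a constant, and cost is the number of nonzero parameters times the depth.*

## 2 Problem Setup

We fix an integer $r\ge1$ and measure errors in $L_2(B)$, where $B=[0,1]^d$. Unless stated otherwise, $c$ and $A$ denote positive constants that depend only on $r$ and may change from line to line. "Large $d$" means $d\ge d_0(r)$.

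We write $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}dx$, extending functions defined on a cube by zero. The functions $e_k(x)=e^{2\pi ikx}$ on $[0,1]$ satisfy $|\hat e_k(\xi)|=|\operatorname{sinc}(\xi-k)|$, where $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. For an orthonormal system $(\phi_j)$ on a unit cube, Plancherel's theorem and Bessel's inequality give

$$\int|\hat\phi_j|^2=1,\qquad \sum_j|\hat\phi_j(\xi)|^2\le1. \tag{1}$$

### 2.1 Target Function Spaces

**Sobolev-type balls.** In this normalization, the class of Ben-Shaul et al. (2023) is

$$\mathcal B_{2r,2}=\Big\{f\in L_2(\mathbb R^d;\mathbb R):\ \int|\hat f|\le1,\ \ \int|2\pi\xi|^{2r}|\hat f(\xi)|^2d\xi\le1\Big\}.$$

Its members are bounded by $1$. Its radius is $R_d=\sup_{f\in\mathcal B_{2r,2}}\|f\|_{L_2(B)}$. Its Bernstein width $b_n$ is the supremum of the radii of centered $n$-dimensional balls in $L_2(B;\mathbb R)$ that consist of restrictions of members of $\mathcal B_{2r,2}$.

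**One-dimensional constants.** Our answers involve the best constants in a Hausdorff–Young inequality for orthonormal systems, in the spirit of Frank et al. (2014). For $0<a<1$ and $0\le\theta<1-a$, let

$$C(a,\theta)^2=\sup\Big\|\sum_j\mu_j|\hat\phi_j|^2\Big\|_{L_{1/a}(\mathbb R)}.$$

The supremum runs over finite orthonormal systems in $L_2([0,1];\mathbb C)$ and weights $\mu_j\ge0$ with $\|\mu\|_{1/(1-\theta)}\le1$. We write $C_J(a,\theta)$ when the $\phi_j$ are restricted to the span of $e_0,\dots,e_{J-1}$. By duality,

$$C(a,\theta)^2=\sup\sum_j\mu_j\int V|\hat\phi_j|^2, \tag{2}$$

where $V$ also varies, over nonnegative simple functions of bounded support with $\|V\|_{1/(1-a)}\le1$.

With $\Delta=\{(a,\theta):a>0,\ \theta>0,\ a+\theta<1\}$, we define

$$\kappa=\inf_{0<a<1}C(a,0),\qquad \Psi(\gamma)=\inf_{(a,\theta)\in\Delta}\ \frac2\theta\log\frac{C(a,\theta)}{\gamma}\quad(0<\gamma<\kappa).$$

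In the appendix we show that $0.89<\kappa<0.94$ and $\kappa\le C(a,\theta)\le1$. Hence $2\log(\kappa/\gamma)\le\Psi(\gamma)\le2\log(1/\gamma)$.

### 2.2 Neural Network Architectures

**Definition 1 (Networks).** A network of depth $L$ computes layers $y_0=x,y_1,\dots,y_L$, where $y_L$ is scalar. In a *multiplicative network*, each neuron of layer $i$ has the form

$$\langle w,y_{i-1}\rangle+w'\,y_{i-1,j_1}y_{i-1,j_2}+w''.$$

In a *ReLU network*, each hidden neuron has the form $\max(0,\langle w,y_{i-1}\rangle+w'')$, and the last layer is affine. All parameters are real.

**Definition 2 (Complexity).** The *size* $W$ of a network is its number of nonzero parameters, and its *cost* is $WL$. Let $N_d(\epsilon)$ be the least $N$ such that every $f\in\mathcal B_{2r,2}$ is within $\epsilon$ of a network of cost at most $N$. Define $G_d(\epsilon)$ in the same way using the number of hidden neurons.

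Every statement below holds for both types of network. Neurons without nonzero parameters can be deleted, and a network with $G$ hidden neurons has depth at most $G+1$. Therefore

$$G_d(\epsilon)\le N_d(\epsilon)\le A\,(G_d(\epsilon)+d)^3. \tag{3}$$

## 3 Representation Power of Multiplicative Neural Networks in High Dimension

We first construct approximations by sums of products, then develop the lower bounds, and finally match the two. Proofs omitted here are in Appendix B. We begin with the fact that sums of products are cheap to implement.

**Lemma 1.** Let $h=\sum_{\nu=1}^nc_\nu\prod_{i=1}^d\phi_{\nu,i}(x_i)$, where each $\phi_{\nu,i}$ is a linear combination of at most $J$ exponentials $e^{2\pi i\xi x}$ with $\xi\in\mathbb R$. Suppose that all coefficients and frequencies have modulus at most $\Lambda\ge1$. Let $0<\epsilon<1$ and $\ell=d+J+\log(n\Lambda/\epsilon)$. Then $\operatorname{Re}h$ is uniformly within $\epsilon$ on $B$ of a network of depth at most $\ell^A$ and size at most $n\ell^A$.

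**Approximation by products.** Let $\mathcal T^d_D$ be the space of complex trigonometric polynomials on $B$ with frequencies in $\{-D,\dots,D\}^d$.

**Definition 3.** A *$J$-packet* is a function $\prod_i\phi_i(x_i)\in\mathcal T_D^d$ in which each $\phi_i$ has unit $L_2$ norm and uses at most $J$ consecutive frequencies. For $g\in\mathcal T_D^d$, let $\|g\|_*$ be the maximum of $|\langle g,\psi\rangle|$ over all $J$-packets $\psi$.

**Theorem 1.** Let $0<a<1$, $0\le\theta<1-a$ and $\delta=(1-a-\theta)/2$. There is an absolute constant $A_0$ such that, for all $d,D,J\ge1$ and $g\in\mathcal T_D^d$,

$$\|\hat g\|_{L_{2/a}(\mathbb R^d)}\le\big(C_J(a,\theta)+A_0\delta^{-1}J^{-\delta}\big)^d\,\|g\|_2^{1-\theta}\,\|g\|_*^\theta .$$

Thus a function whose Fourier transform has a large $L_{2/a}$ norm correlates with a single product. The loss per coordinate vanishes as $J$ grows, which is what makes an exact exponent possible. The proof uses matrix spectral factorization, a method we borrow from the interpolation theory of tensor products (Kouba, 1991). Related multiplicativity results are known for quantum channels (King, 2003).

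**Theorem 2.** Let $(a,\theta)\in\Delta$ and $0<\epsilon<1$, and set

$$n=\big\lceil(16\,C(a,\theta)^d/\epsilon)^{2/\theta}\big\rceil,\qquad \ell=d+\log(n/\epsilon).$$

For $d\ge d_0$, every $f\in\mathcal B_{2r,2}$ is within $\epsilon$ of a network of depth at most $\ell^A$ and size at most $n\ell^A$. Here $d_0$ and $A$ depend only on $r$, $a$ and a positive lower bound for $1-a-\theta$.

The usual bound $\epsilon^{-2}$ corresponds to the corner $(a,\theta)=(0,1)$. Other points of $\Delta$ trade a worse power of $\epsilon$ for a gain that is exponential in $d$.

**Lower bounds from spectral concentration.** Hard targets come from orthonormal functions whose spectra concentrate on a common set.

**Definition 4.** A *configuration* in dimension $k$ consists of a bounded set $E\subset\mathbb R^k$ of positive measure and orthonormal functions $\phi_1,\dots,\phi_m\in L_2([0,1]^k)$. Its *mass* is $\mathcal M=\sum_j\int_E|\hat\phi_j|^2$.

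Under tensor products of configurations, dimensions add, while $|E|$, $m$ and $\mathcal M$ multiply.

**Lemma 2.** Consider a configuration in dimension $d-2r\ge1$ with $E\subset[-M,M]^{d-2r}$ and $M\ge1$. For every $n\ge m$,

$$b_n^2\ge\frac{c}{(dM^2)^r(1+\log m)}\cdot\frac{\mathcal M}{n\max(1,|E|)}.$$

**Lemma 3.** If $b_n>8\epsilon$, then $N=N_d(\epsilon)$ satisfies $n\le AN\log(N+d)\log(n/\epsilon)$.

**Approximation of Sobolev-type balls.** We can now identify the error at which approximation becomes nontrivial, and the complexity below it.

**Theorem 3.** For large $d$, we have $d^{-A}\kappa^d\le R_d\le\kappa^d$.

**Theorem 4.** For large $d$ and all $t\ge A\log d$,

$$c\,t\log(2+d/t)\le\log G_d(e^{-t}R_d)\le A\,t\log(2+d/t).$$

By Theorem 3, at any fixed error the zero function approximates the whole ball once $d$ is large enough. By Theorem 4, a relative error of $d^{-A}$ takes $d^{\Theta(\log d)}$ neurons, even with unrestricted depth. So the polynomial guarantee of Ben-Shaul et al. (2023) has no analogue for relative error.

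**Theorem 5.** For all $d\ge1$ and $\epsilon\le1/8$, we have $N_d(\epsilon)\le\epsilon^{-2}\log^A(1/\epsilon)$. For large $d$ and all $\epsilon\le(2/3)^d$, we have $N_d(\epsilon)\ge\epsilon^{-2}\log^{-A}(1/\epsilon)$.

The upper bound here combines standard sampling with Theorem 3. The lower bound shows that sampling is already optimal at error $(2/3)^d$. Our main theorem covers the whole transition between this error and $\kappa^d$.

**Theorem 6.** For every $0<\gamma<\kappa$,

$$\lim_{d\to\infty}\frac1d\log N_d(\gamma^d)=\Psi(\gamma).$$

*Proof.* Theorem 2 shows that the upper limit is at most $\frac2\theta\log(C(a,\theta)/\gamma)$ for each $(a,\theta)\in\Delta$, and hence at most $\Psi=\Psi(\gamma)$. It remains to bound the lower limit.

*The rate region.* Let $\mathcal R$ be the closure of the set of $(x,y,z)$ for which some configuration, in some dimension $k$, has

$$|E|\le e^{kx},\qquad m\le e^{ky},\qquad \mathcal M\ge e^{kz}.$$

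Tensor products show that $\mathcal R$ is convex. Its points satisfy $y\ge0$ and, by (1), $z\le\min(x,y)$. The function

$$H(a,\theta)=\sup_{(x,y,z)\in\mathcal R}\big[z-(1-a)x-(1-\theta)y\big]$$

is therefore convex on $\mathbb R^2$ and at most $0$ on $\overline\Delta$.

We claim that $H\ge2\log C$ on $\Delta$. We use the method of types (Csiszár, 1998). Choose $(\phi_j)$, $\mu$ and $V$ in (2) with value $K>0$. The tensor powers $V^{\otimes k}$ and $\mu^{\otimes k}$ take only $k^{\mathcal O(1)}$ values. Hence some pair of their level sets, with values $V_0,\mu_0>0$, forms a configuration with $V_0\mu_0\mathcal M\ge K^kk^{-\mathcal O(1)}$. The norm constraints give $V_0\le|E|^{-(1-a)}$ and $\mu_0\le m^{-(1-\theta)}$. Letting $k\to\infty$ gives $H\ge\log K$, which proves the claim.

*Duality.* Fix $0<\tau<\Psi$ and put

$$\zeta=\sup\{z-x:\ (x,y,z)\in\mathcal R,\ x\ge0,\ y\le\tau\}\le0 .$$

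The set $\mathcal R$ contains a point with $x>0$ and $y=0$, so Slater's condition holds. By Lagrange duality, there are $a\ge0$ and $\theta\le1$ with

$$\zeta\ge H(a,\theta)+(1-\theta)\tau. \tag{4}$$

We check that $(a,\theta)$ may be taken in $\overline\Delta$. Keeping only the best function of a configuration shows that $(x,0,z-y)\in\mathcal R$ whenever $(x,y,z)\in\mathcal R$. So if $\theta<0$, then $H(a,\theta)\ge H(a,0)$, and (4) remains true with $\theta=0$. Next, the functions $e_1,\dots,e_m$ have mass at least $m/3$ on $E=[\frac12,m+\frac12]$. This gives $H(a,\theta)\ge(a+\theta-1)\log m-\log3$ for every $m$, so $a+\theta\le1$.

A finite convex function has the same infimum over $\Delta$ as over $\overline\Delta$. Hence

$$\zeta-\tau\ge\inf_\Delta\,\big[2\log C(a,\theta)-\theta\tau\big].$$

On $\Delta$ we have both $2\log C\ge2\log\gamma+\theta\Psi$ and $2\log C\ge2\log\kappa$. Averaging these with weights $\tau/\Psi$ and $1-\tau/\Psi$ yields

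$$\zeta-\tau\ge2\log\gamma',\qquad\text{where }\gamma'=\gamma^{\tau/\Psi}\kappa^{1-\tau/\Psi}>\gamma .$$

*Conclusion.* For $\eta>0$, the definition of $\zeta$ provides a configuration in a fixed dimension $k$ with $m\le e^{k(\tau+\eta)}$ and $\mathcal M/\max(1,|E|)\ge e^{k(\zeta-\eta)}$. Take its tensor powers, and reach dimension $d-2r$ by adding fewer than $k$ copies of the configuration $([0,1],e_0)$. With $n=\lceil e^{(\tau+\eta)d}\rceil$, Lemma 2 gives

$$b_n\ge(\gamma'e^{-\eta})^d\,d^{-\mathcal O(1)}.$$

If $\eta$ is small, this exceeds $8\gamma^d$ for all sufficiently large $d$. Lemma 3 then shows that the lower limit is at least $\tau$. Finally, let $\tau\uparrow\Psi$. ∎

The function $\Psi$ depends neither on $r$ nor on the type of network. In particular, multiplicative gates give no exponential advantage in cost over ReLU gates on this class. Theorem 5 gives $\Psi(\gamma)=2\log(1/\gamma)$ for $\gamma\le2/3$. Theorems 3 and 4, together with (3), give $\Psi(\kappa e^{-s})=\Theta(s\log(1/s))$ as $s\downarrow0$. Thus the optimal exponent tends to zero at the radius, where the sampling bound $\epsilon^{-2}$ is still larger than $1.13^d$.

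## 4 Conclusions

Earlier work showed that the Sobolev-type ball can be approximated with polynomially many neurons in $d$ and $1/\epsilon$. We found that in high dimension the problem is trivial above error $\kappa^d$, and that sampling plane waves is optimal below error $(2/3)^d$. Sums of products attain the optimal exponent throughout the transition. Relative to the radius of the ball, the complexity is quasi-polynomial.

Two questions remain open. First, our exact exponent concerns size times depth, and for the number of neurons alone, (3) only places the exponent between $\Psi/3$ and $\Psi$. Second, Theorem 4 does not cover constant relative error, because Theorem 3 determines the radius only up to a polynomial factor.

## A Examples

**Example 1 (The Nyquist band).** Let $P_j$ be the orthonormal Legendre polynomials on $[0,1]$, and let $t_j=\int_{-1/2}^{1/2}|\hat P_j|^2$. By Parseval's identity, $\sum_jt_j=1$. Rodrigues' formula gives $|\hat P_j(\xi)|\le\sqrt{2j+1}\,|\pi\xi|^j/(2j+1)!!$, so

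$$\sum_jj\,t_j\le\sum_j\frac{j\,(\pi/2)^{2j}}{((2j+1)!!)^2}=0.3325\ldots<\frac13 .$$

In dimension $k$, take $E=[-\frac12,\frac12]^k$ and all products $P_{j_1}\otimes\dots\otimes P_{j_k}$ of total degree at most $k/3$. By the law of large numbers, the mass of this configuration tends to $1$. Also $|E|=1$ and

$$m=\binom{k+\lfloor k/3\rfloor}{k}\le(4^{4/3}/3)^k\le e^{3k/4}.$$

**Example 2 (Bounds on $\kappa$).** By the triangle inequality, $C(a,0)$ is the supremum of $\|\hat\phi\|_{2/a}$ over unit vectors $\phi\in L_2([0,1])$. Beckner's (1975) inequality $\|\hat\phi\|_4\le(16/27)^{1/8}\|\phi\|_{4/3}$ therefore gives $\kappa\le C(\frac12,0)<0.94$.

For the lower bound, take $\phi=1$. On $[-1,1]$ we have $\operatorname{sinc}\xi=\prod_{j\ge1}(1-\xi^2/j^2)\ge(1-\xi^2)^{\pi^2/6}$. Log-convexity of the Gamma function gives $\int_{-1}^1(1-\xi^2)^sd\xi\ge\sqrt{\pi/(s+1)}$. Thus

$$\|\operatorname{sinc}\|_q^{2q}\ge(1/\pi+\pi q/6)^{-1}\ge e^{-0.23q},$$

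where the last step uses the tangent to $e^{0.23q}$ at $q=3.6$. Hence $\kappa\ge e^{-0.115}>0.89$.

## B Proofs

We begin with two auxiliary estimates.

**Lemma 4.** We have $\kappa\le C(a,\theta)\le1$, and $\kappa=C(a_*,0)$ for some $a_*\in(0,1)$. Moreover, there is $\rho<1$ such that, for $0<\theta<1-a_*$,

$$C(a_*,\theta)^{2/\theta}\le\kappa^{2/\theta}(1+A\rho^{1/\theta}).$$

*Proof.* Using a single function gives $C(a,\theta)\ge C(a,0)\ge\kappa$. In (2), put $t_j=\int V|\hat\phi_j|^2$, in decreasing order, and let $\alpha=1/(1-a)<1/\theta$. Then $C(a,\theta)^2=\sup\|t\|_{1/\theta}$. Jensen's inequality and (1) give

$$\sum_jt_j^\alpha\le\int V^\alpha\sum_j|\hat\phi_j|^2\le1,$$

so $C\le1$. The function $\log C(a,0)$ is convex by Hölder's inequality. It tends to $0$ at both ends of $(0,1)$, because $\|\operatorname{sinc}\|_{2/a}\to1$. Since $\kappa<1$, its infimum is attained.

Now let $a=a_*$, so that $t_1\le\kappa^2$. Let $\phi$ be a uniformly random unit vector in the complex span of $\phi_1,\phi_2$. For each $\xi$, the value $|\hat\phi(\xi)|^2$ is uniformly distributed between $0$ and $S(\xi)=|\hat\phi_1(\xi)|^2+|\hat\phi_2(\xi)|^2$. Hence

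$$\kappa^{2/a}\ge\mathbb E\int|\hat\phi|^{2/a}=\frac1{1+1/a}\int S^{1/a}.$$

It follows that $t_2\le\frac12\int VS\le\rho\kappa^2$, where $\rho=(1+1/a)^a/2<1$. Therefore $\sum_jt_j^{1/\theta}\le\kappa^{2/\theta}+(\rho\kappa^2)^{1/\theta-\alpha}$. ∎

**Lemma 5.** Let $0<a<1$ and $d\ge d_0(a,r)$. For $f\in\mathcal B_{2r,2}$ and $g\in L_2(B)$, we have $|\langle f,g\rangle|\le\|\hat g\|_{2/a}$.

*Proof.* It suffices to show that $\|\hat f\|_p\le1$ for $1/p=1-a/2$. On the set $|2\pi\xi|\ge2$, the $L_1$ and $L_2$ norms of $\hat f$ are at most $1$ and $2^{-r}$, so its $L_p$ norm is at most $2^{-ra}$. On the complement, Hölder's inequality bounds the $L_p$ norm by

$$\Big(\int_{|2\pi\xi|<2}|2\pi\xi|^{-rs}d\xi\Big)^{1/s},\qquad s=\frac2{1-a}.$$

This tends to $0$ as $d\to\infty$. ∎

**Proof of Lemma 1.** Suppose that each exponential, and each multiplication of factors, is computed with error at most $\eta\le1$. By induction on the number of factors, the error in $h$ is at most $n\Lambda(4J\Lambda)^d\eta$. So we may take $\log(1/\eta)\le\ell^A$, and all partial products are bounded by $\exp(\ell^A)$.

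To compute $e^{it}$ for $|t|\le2\pi\Lambda$, let $s=\lceil\log_2(2\pi\Lambda)\rceil$. Evaluate a Taylor polynomial of $e^{it/2^s}$ by Horner's rule, and square the result $s$ times. The squarings amplify small errors by at most $3^s$, so degree $\ell^A$ suffices. Using real and imaginary parts, each term of $h$ is then computed by a multiplicative network of size and depth at most $\ell^A$. We run these $n$ networks in parallel and add their outputs.

For ReLU networks, we replace each product by the network of Yarotsky (2017, Proposition 3). It multiplies numbers bounded by $S\ge2$ to accuracy $\eta'<1$ with size $\mathcal O(\log(S/\eta'))$. By the same error estimates, $\log(S/\eta')\le\ell^A$ suffices. ∎

The proof of Theorem 1 uses the following form of the factorization theorem of Wiener & Masani (1957).

**Lemma 6 (Wiener–Masani).** Let $\Sigma$ be a measurable positive definite matrix function on the unit circle, with $\Sigma$ and $\Sigma^{-1}$ bounded. There is an analytic matrix function $U$ on the unit disc, with $U$ and $U^{-1}$ bounded, whose boundary values satisfy $U^*U=\Sigma$ almost everywhere.

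**Proof of Theorem 1.** Put $q=2/a$ and $v=2/(1-\theta)$, so that $1/v-1/q=\delta$. Let $K=C_J(a,\theta)+A_0\delta^{-1}J^{-\delta}$. We write $\|X\|_{S_v}$ for the $\ell_v$ norm of the singular values of a matrix $X$.

Split the unit circle into arcs $\Gamma_0$ and $\Gamma_1$ of normalized lengths $1-\theta$ and $\theta$. Let $\omega$ be the analytic function on the disc whose real part is the harmonic measure of $\Gamma_1$, with $\omega(0)=\theta$. Call a bounded analytic map $\Phi$ from the disc to $\mathcal T_D^d$ *admissible* if, almost everywhere, $\|\Phi\|_2\le1$ on $\Gamma_0$ and $\|\Phi\|_*\le1$ on $\Gamma_1$. We prove by induction on $d$ that

$$\|\widehat{\Phi(0)}\|_q\le K^d\quad\text{for every admissible }\Phi. \tag{5}$$

For $g\ne0$, the theorem follows by taking $\Phi(z)=\|g\|_2^{\omega(z)-1}\|g\|_*^{-\omega(z)}g$. For $d=0$, all the norms are the absolute value, and (5) is the maximum principle.

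For $d\ge1$, expand in the first variable as $\Phi=\sum_{|k|\le D}e_k\otimes\Phi_k$. For a complex vector $u$, put

$$\Phi[u]=\sum_ku_k\Phi_k,\qquad Q(u)=K^{1-d}\,\|\widehat{\Phi(0)[u]}\|_{L_q(\mathbb R^{d-1})}.$$

Note that $Q$ is a seminorm.

*Step 1: domination on blocks.* We claim that for every partition of $\{-D,\dots,D\}$ into blocks $I$ of at most $J$ consecutive integers, there are matrices $X_I$ with

$$Q(u)\le|X_Iu|\quad(u\in\mathbb C^I),\qquad \sum_I\|X_I\|_{S_v}^v\le1. \tag{6}$$

Fix $\eta>0$. On $\Gamma_0$, define $\Sigma_I$ by $u^*\Sigma_Iu=\|\Phi[u]\|_2^2+\eta|u|^2$ for $u\in\mathbb C^I$. On $\Gamma_1$, let $\Sigma_I$ be the identity. Let $U_I$ be the factor given by Lemma 6.

On $\Gamma_0$ we have $\|\Phi[u]\|_2\le|U_Iu|$. On $\Gamma_1$ we have $\|\Phi[u]\|_*\le|u|=|U_Iu|$, because

$$\langle\Phi[u],\psi\rangle=\Big\langle\Phi,\Big(\sum_{k\in I}\bar u_ke_k\Big)\otimes\psi\Big\rangle$$

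for every packet $\psi$ in $d-1$ variables. So, for $u\ne0$, the map

$$z\mapsto\Phi(z)\big[U_I(z)^{-1}U_I(0)u\big]\big/|U_I(0)u|$$

is admissible in dimension $d-1$. The induction hypothesis gives $Q(u)\le|U_I(0)u|$.

The block diagonal matrix $U=\bigoplus_IU_I$ is unitary on $\Gamma_1$. On $\Gamma_0$, its Hilbert–Schmidt norm is at most $\beta=(1+(2D+1)\eta)^{1/2}$. To bound the singular values $s_j$ of $U(0)$, we may multiply by constant unitary matrices and assume that $U(0)=\operatorname{diag}(s_j)$. For a positive probability vector $(p_j)$, the bounded analytic function

$$\sum_jp_j^{(1+\omega(z))/2}U_{jj}(z)$$

has modulus at most $\beta$ on both arcs. Hence $\sum_jp_j^{(1+\theta)/2}s_j\le\beta$. Since $(1+\theta)/2=1-1/v$, duality gives $\|U(0)\|_{S_v}\le\beta$. A limit point of the matrices $(U_I(0))_I$ as $\eta\to0$ satisfies (6).

*Step 2: integration in the first variable.* Let $u(\xi)=(\hat e_k(\xi))_k$, so that $\|\widehat{\Phi(0)}\|_q=K^{d-1}\|Q(u(\cdot))\|_{L_q(\mathbb R)}$. Applying (6) to the partition into singletons gives numbers $\alpha_k\ge0$ with $\|\alpha\|_v\le1$ and $Q(u)\le\sum_k\alpha_k|u_k|$.

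Next, cut $\mathbb Z$ into intervals of $J$ integers with a uniformly random offset, and apply (6) to the induced partition. Let $I(\xi)$ be the block, possibly empty, induced by the interval that contains $\lfloor\xi\rfloor$. A given $k$ lies outside $I(\xi)$ with probability at most $(|\xi-k|+1)/J$. Splitting $u(\xi)$ into its parts inside and outside $I(\xi)$, and averaging over the offset, gives

$$Q(u(\xi))\le\mathbb E\,\big|X_{I(\xi)}u_{I(\xi)}(\xi)\big|+\sum_k\alpha_k\min\Big(\frac2J,\frac1{|\xi-k|}\Big). \tag{7}$$

By the singular value decomposition, $|X_Iu_I(\xi)|^2=\sum_js_j(X_I)^2|\hat\phi_j(\xi)|^2$ for orthonormal $\phi_j$ in the span of $\{e_k:k\in I\}$. Shifting the frequencies only translates $\hat\phi_j$, so the $L_q$ norm of $|X_Iu_I(\cdot)|$ is at most $C_J(a,\theta)\|X_I\|_{S_v}$. Since $q\ge v$, the first term of (7) has $L_q$ norm at most $C_J(a,\theta)$.

For the second term, apply Young's convolution inequality on each coset $t+\mathbb Z$, and integrate over $t\in[0,1)$. The kernel has $\ell_{1/(1-\delta)}$ norm at most $A_0\delta^{-1}J^{-\delta}$ on every coset, so the $L_q$ norm of this term obeys the same bound. Thus $\|Q(u(\cdot))\|_q\le K$, which proves (5). ∎

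**Proof of Theorem 2.** Let $\Pi$ be the orthogonal projection onto $\mathcal T_D^d$, with $D=\lceil16d/\epsilon^2\rceil$. The part of $f$ with frequencies $|2\pi\xi|>4/\epsilon$ has $L_2$ norm at most $\epsilon/4$. Every other frequency has $|\xi|\le D/2$, and so

$$\|(1-\Pi)e^{2\pi i\xi\cdot x}\|_2^2\le\sum_{i=1}^d\sum_{|k|>D}\operatorname{sinc}^2(\xi_i-k)\le d/D.$$

Since $\|\hat f\|_1\le1$, we get $\|f-\Pi f\|_{L_2(B)}\le\epsilon/2$.

Choose $J\le d^A$ with $A_0\delta^{-1}J^{-\delta}\le1/d$, and write $C=C(a,\theta)$. Since $C>0.89$, we have $(C+1/d)^d\le4C^d$. By Lemma 5 and Theorem 1, every $g\in\mathcal T_D^d$ satisfies

$$|\langle\Pi f,g\rangle|\le4C^dn^{-\theta/2}\,\|g\|_2^{1-\theta}(\sqrt n\|g\|_*)^\theta\le\frac\epsilon4\max\big(\|g\|_2,\sqrt n\|g\|_*\big).$$

The maximum is the support function of the convex hull of the unit ball and the packets scaled by $\sqrt n$. By the separation theorem,

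$$\Pi f=\frac\epsilon4\big((1-s)h_0+s\sqrt n\,h_1\big),$$

where $0\le s\le1$, $\|h_0\|_2\le1$, and $h_1$ is a convex combination of packets.

Maurey's lemma (Pisier, 1981) states that any average of unit vectors in a Hilbert space is within $n^{-1/2}$ of an average of $n$ of them. Apply it to $h_1$ and discard $h_0$. This approximates $\Pi f$ within $\epsilon/4$ by $n$ packets with coefficients at most $1$. Since $f$ is real, we may take real parts. Lemma 1, with $\Lambda=D$ and accuracy $\epsilon/4$, completes the proof. ∎

**Proof of Lemma 2.** Let $T$ map $F\in L_2(E)$ to its inverse Fourier transform $\check F$, restricted to $[0,1]^{d-2r}$. This operator is compact, with squared singular values $\lambda_1\ge\lambda_2\ge\cdots$. By Ky Fan's principle, $\mathcal M=\sum_j\|T^*\phi_j\|^2\le\sum_{j\le m}\lambda_j$. Hence some $j\le m$ satisfies

$$j\lambda_j\ge\mathcal M/(1+\log m).$$

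Let $Y\subset L_2(E)$ be spanned by the first $j$ right singular vectors. Put $\ell=\lceil(n/j)^{1/(2r)}\rceil$, so that $n\le j\ell^{2r}\le4^rn$.

Fix $\chi\in C_c^\infty(\mathbb R^{2r})$ equal to $1$ on the unit cube, and consider the functions

$$f(x,y)=\chi(y)\sum_{\nu\in\{1,\dots,\ell\}^{2r}}\check F_\nu(x)e^{2\pi i\nu\cdot y},\qquad F_\nu\in Y.$$

With $\sigma^2=\sum_\nu\|F_\nu\|_2^2$, we have

$$\|f\|_{L_2(B)}\ge\sqrt{\lambda_j}\,\sigma,\qquad \|\hat f\|_1\le A\ell^r|E|^{1/2}\sigma,\qquad \big\||2\pi\xi|^r\hat f\big\|_2\le A(\sqrt dM\ell)^r\sigma .$$

The first bound uses orthogonality in $y$, and the second uses Cauchy–Schwarz. For the third, the $x$-frequencies have length at most $\sqrt dM$, and Leibniz's rule bounds the $H^r$ norm of $\chi(y)\sum_\nu c_\nu e^{2\pi i\nu\cdot y}$ by $A\ell^r\|c\|_2$.

We obtain a centered ball in $L_2(B)$, of complex dimension at least $n$, whose members extend to functions satisfying both constraints of $\mathcal B_{2r,2}$. Its squared radius is at least

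$$\frac{c\,\lambda_j}{\ell^{2r}(dM^2)^r\max(1,|E|)}.$$

Taking real parts preserves both constraints. Since $\|\operatorname{Re}f\|^2+\|\operatorname{Re}(if)\|^2=\|f\|^2$, at least half of the eigenvalues of the real quadratic form $\|\operatorname{Re}f\|^2$ are at least $1/2$. So the real parts contain a real $n$-dimensional ball, with radius smaller by a factor $\sqrt2$. ∎

**Proof of Lemma 3.** A ball of dimension $n$ and radius $8\epsilon$ contains $2^n$ points at mutual distance at least $4\epsilon$. Approximate them by networks of cost at most $N$, and clip the outputs to $[-1,1]$. The resulting functions are $2\epsilon$-separated in $L_2$, and hence $2\epsilon^2$-separated in $L_1$.

A uniform point $(x,y)\in B\times[-1,1]$ lies between the graphs of a given pair with probability at least $\epsilon^2$. By a union bound, some $s=\lceil2n/\epsilon^2\rceil$ points separate all pairs. The networks $\tilde f$ therefore realize at least $2^n$ patterns $(\mathbf 1[\tilde f(x_i)>y_i])_{i\le s}$.

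There are $(N+d)^{\mathcal O(N)}$ architectures of cost at most $N$. A ReLU architecture has pseudo-dimension $\mathcal O(WL\log(W+1))$ (Bartlett et al., 2019). The output of a multiplicative architecture is a polynomial of degree at most $2^L$ in its $W$ parameters, so its pseudo-dimension is $\mathcal O(WL)$ (Goldberg & Jerrum, 1995). By Sauer's lemma,

$$2^n\le(N+d)^{AN}(s+1)^{AN\log(N+1)}.$$

Taking logarithms proves the claim. ∎

Theorems 3 and 4 need a lower bound that is accurate up to polynomial factors.

**Lemma 7.** Let $d$ be large, $0\le k\le d/3$ and $m=\binom{d-2r}{k}$. For every $n\ge m$,

$$b_n\ge\kappa^d\,d^{-A}e^{-Ak}\sqrt{m/n}.$$

*Proof.* *Step 1: the factors.* Let $\mathcal S_J$ be the unit sphere in the span of $e_0,\dots,e_{J-1}$, and put $F_\phi(a)=\log\|\hat\phi\|_{2/a}$. Then $\log C_J(a,0)=\max_{\phi\in\mathcal S_J}F_\phi(a)$. We have $C_J(\frac12,0)<0.94$ and $C_J(a,0)\ge\|\operatorname{sinc}\|_{2/a}$. So $C_J(\cdot,0)$ is minimized at a point $a$ of a compact subinterval of $(0,1)$ that does not depend on $J$.

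Apply Theorem 1 in dimension one with $\theta=0$, and use the density of trigonometric polynomials. For a suitable $J\le d^A$, the minimum value $K=C_J(a,0)$ then satisfies $\kappa-1/d\le K\le1$.

Put $q=2/a$. For a maximizer $\phi$ at $a$, the function $p=|\hat\phi|^q/K^q$ is a probability density. Differentiation gives

$$2F_\phi'(a)=-\int p\log p=:\operatorname{Ent}(p).$$

Each $F_\phi$ is convex, and $a$ minimizes their maximum. Hence a maximizer at any $a'>a$ has nonnegative derivative at $a'$, and a maximizer at any $a'<a$ has nonpositive derivative. Both $F_\phi$ and $F'_\phi$ are jointly continuous, and $\mathcal S_J$ is compact. Letting $a'\to a$, we obtain maximizers at $a$ with $\operatorname{Ent}\ge0$ and with $\operatorname{Ent}\le0$.

These maximizers satisfy the following estimates, uniformly in $d$.

- Since $|\hat\phi|\le1$, $\|\hat\phi\|_2=1$ and $2+c\le q\le A$, we have $\int p\,|\log p|^3\le A$.
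- We have $\|\hat\phi\|_\infty^{q-2}\ge K^q$, so $\|\hat\phi\|_\infty\ge c_1$ for a constant $c_1>0$. Also, $\hat\phi$ is $2\pi$-Lipschitz and vanishes at infinity. So $|\hat\phi|\ge c_1/2$ on an interval $I$ of fixed length, and $c_1/8\le|\hat\phi|\le c_1/4$ on another. Consequently, $p\ge c$ on $I$, and $\log p$ has variance at least $c$ under $p$.
- We have $|\hat\phi(\xi)|\le\sqrt J/(|\xi|-J)$ for $|\xi|>J$. So some $M\le d^A$ satisfies $I\subset[-M,M]$ and $\int_{|\xi|>M}p\le d^{-2}$.
- There is a unit vector $\psi\perp\phi$ with $\int_I|\hat\psi|^2\ge c$. Indeed, by analyticity, the form $\int_0^{|I|}|\hat\psi|^2$ is positive definite on the span of $e_0,e_1$. Modulate this two-dimensional space to move the interval to $I$, and choose $\psi\perp\phi$ in it.

Choosing the sign of the entropy greedily, we pick maximizers $\phi_1,\dots,\phi_{d-2r}$ with $|\sum_i\operatorname{Ent}(p_i)|\le A$. Let $I_i$ and $\psi_i$ be the associated intervals and functions.

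*Step 2: the configuration.* For each set $S$ of $k$ coordinates, let

$$g_S(x)=\prod_{i\in S}\psi_i(x_i)\prod_{i\notin S}\phi_i(x_i).$$

These $m$ functions are orthonormal. Under the product density $P=\prod_{i\notin S}p_i$, the variable $\log P$ is a sum of at least $d/2$ independent terms. Its mean has modulus at most $A(k+1)$, and its variance is of order $d$.

By the Berry–Esseen theorem, the distribution function of $\log P$ is within $A/\sqrt d$ of the corresponding Gaussian one. So an interval of sufficiently large constant length around the mean has probability at least $2/\sqrt d$. Discarding points with a coordinate outside $[-M,M]$ loses probability at most $1/d$. We are left with a set $E'_S$ of probability at least $1/\sqrt d$ on which $|\log P|\le A(k+1)$. On this set,

$$\prod_{i\notin S}|\hat\phi_i|^2=K^{2(d-2r-k)}P^a\ge\kappa^{2d}e^{-A(k+1)}P .$$

Hence $E_S=E'_S\times\prod_{i\in S}I_i$ satisfies $\int_{E_S}|\hat g_S|^2\ge\kappa^{2d}e^{-A(k+1)}/\sqrt d$.

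On every $E_S$, the full product $\prod_ip_i$ is at least $e^{-A(k+1)}$. This product is a probability density that does not depend on $S$, so $E=\bigcup_SE_S$ has measure at most $e^{A(k+1)}$. The mass of $(g_S)$ on $E$ is at least $m\kappa^{2d}e^{-A(k+1)}/\sqrt d$. Lemma 2 now gives the result. ∎

**Proof of Theorem 3.** Theorem 1 with $(a,\theta)=(a_*,0)$ and $J\to\infty$ gives $\|\hat g\|_{2/a_*}\le\kappa^d\|g\|_2$ for all trigonometric polynomials $g$. Lemma 5 and density give $R_d\le\kappa^d$. Lemma 7 with $k=0$ and $n=1$ gives $R_d\ge b_1\ge d^{-A}\kappa^d$. ∎

**Proof of Theorem 4.** Let $\epsilon=e^{-t}R_d$, where $t$ exceeds a sufficiently large multiple of $\log d$. By Theorem 3, $e^{-2t}\kappa^d\le\epsilon\le e^{-t}\kappa^d$.

For the upper bound, apply Theorem 2 with $a=a_*$ and $1/\theta=A_1\log(2+d/t)$. Choose $A_1$ so large that $\theta\le(1-a_*)/2$ and $d\rho^{1/\theta}\le t$. By Lemma 4,

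$$\log n\le1+\frac2\theta(2t+\log16)+Ad\rho^{1/\theta}\le At\log(2+d/t).$$

The remaining factors in the cost have logarithm $\mathcal O(\log(d+t))=\mathcal O(t)$.

For the lower bound, let $A_2\ge1$ be the constant of Lemma 7. If $t\le d$, take $k=\lfloor t/(3A_2)\rfloor$ and $n=m\ge((d-2r)/k)^k$. If $t>d$, take $k=0$ and $n=\lfloor e^t\rfloor$. In both cases,

$$b_n\ge\kappa^dd^{-A_2}e^{-t/2}>8\epsilon,\qquad \log n\ge ct\log(2+d/t).$$

Lemma 3 and (3) give $(G_d(\epsilon)+d)^4\ge cn/\log(n/\epsilon)$. We have $\log(1/\epsilon)=\mathcal O(d+t)$, and $t/\log d$ is large, so $G_d(\epsilon)\ge n^{1/5}$. ∎

**Proof of Theorem 5.** For the upper bound, Theorem 3 lets us assume that $d\le A\log(1/\epsilon)$. Removing the frequencies with $|2\pi\xi|>4/\epsilon$ causes error at most $\epsilon/4$. Since $\|\hat f\|_1\le1$, Maurey's lemma approximates the remainder within $\epsilon/4$ by $\lceil16/\epsilon^2\rceil$ plane waves. Lemma 1 with $J=1$ implements their sum.

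For the lower bound, Example 1 and Lemma 2 give $b_n\ge d^{-A}n^{-1/2}$ for all $n\ge e^{3d/4}$. Take $n=\lfloor(9d^A\epsilon)^{-2}\rfloor$. Since $9/4>e^{3/4}$, this choice is allowed for large $d$ and $\epsilon\le(2/3)^d$, and it gives $b_n>8\epsilon$. Lemma 3 and the inequality $d\le3\log(1/\epsilon)$ complete the proof. ∎
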